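# Message Passing with Random Inputs Is Complete for Stable and Scalable Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A positional encoding (PE) for graphs should be generic, stable, scalable and expressive. Kanatsoulis et al. (2025) pursued these goals with R-PEARL, a graph neural network (GNN) averaged over random inputs. We prove that, under natural definitions of the first three properties, no method is more expressive than message passing with random inputs. The comparison class consists of all randomized algorithms that access the graph through matrix–vector products, with exact arithmetic and unlimited global computation between products. For every stable generic PE, the best worst-case error attainable with $L$ rounds of $F$ products equals that of randomized message passing with $L$ layers and $F$ message channels. Under a mild condition on hubs, a single ReLU R-PEARL network of depth $L$ matches the algorithm on graphs of all sizes. For graph operators with bounded row sums, the generic PEs that can be computed stably with a size-independent number of products are exactly the limits of linear combinations of rooted homomorphism numbers. In particular, on regular graphs of large degree all such PEs are nearly constant.

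## 1 Introduction

PEs supply graph Transformers and GNNs with structural information that these models cannot easily extract themselves. The most expressive spectral PEs (Lim et al., 2023; Huang et al., 2024) use a full eigendecomposition. Cheaper PEs use a small number of products with a graph shift operator (GSO), as in Lanczos iteration, randomized subspace iteration and diagonal estimation.

Kanatsoulis et al. (2025) asked whether a generic PE can be expressive, stable and scalable at once. Their R-PEARL architecture passes random signals through a GNN and averages the outputs. It needs a size-independent number of samples and counts cycles of length up to seven. This shows that the requirements are compatible, but it does not show how much expressive power they allow.

There is reason to expect that other methods could do better. A general algorithm can coordinate its probes across the graph, orthogonalize them, concentrate them on difficult nodes, and decode the low-order digits of the answers. An anonymous GNN has no global view of the graph.

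**Question:** Can any stable and scalable method compute a generic PE that message passing with random inputs cannot?

We show that the answer is no in the matrix–vector model.

- **Simulation (Theorem 3.1).** An algorithm with $L$ rounds of $F$ products that tolerates small perturbations of the GSO is matched by message passing with the same $L$ and $F$. This holds in the worst case over any graph family closed under disjoint unions.
- **Completeness of R-PEARL (Theorem 4.2).** If the family has no dominant hubs, one ReLU network of depth $L$ with scalar Gaussian inputs matches the algorithm at all graph sizes.
- **Exact expressive power (Theorem 4.4).** For bounded row sums, we describe all generic PEs that are stably scalable. The description yields lower bounds against every algorithm in the model, including a separation from B-PEARL, the quadratic-cost variant of R-PEARL.

All proofs are in the appendices.

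## 2 Preliminaries

A **GSO** is a real symmetric matrix $S$ with operator norm $\|S\|\le1$. A **family** $\mathcal F$ is a set of GSOs closed under relabeling of nodes and under direct sums. Its members of size $N$ form $\mathcal F_N$. The family of all GSOs is $\mathcal S$. For a vector or matrix $X$ with $N$ rows, put $\|X\|_N=\|X\|_{\rm Frob}/\sqrt N$.

A PE assigns to each $S\in\mathcal F_N$ a vector $p(S)\in[0,1]^N$. Vector-valued PEs can be treated coordinatewise. We call $p$ **generic** if, for all permutation matrices $\Pi$,
$$p(\Pi S\Pi^T)=\Pi p(S),\qquad p(S\oplus S')=(p(S),p(S')).$$
The second identity says that batching graphs does not change their encodings. We call $p$ **stable** if
$$\|p(S)-p(S')\|_N\le\omega(\|S-S'\|)$$
for a nondecreasing function $\omega$, independent of $N$, with $\omega(0+)=0$.

**Algorithms.** An **$(L,F)$-algorithm** for size $N$ interacts with an unknown symmetric matrix $\tilde S$. In round $l=1,\dots,L$ it chooses $X_l\in\mathbb R^{N\times F}$ and receives $\tilde SX_l$ exactly. It then outputs $\hat p\in[0,1]^N$. The queries and output are arbitrary measurable functions of a random seed and the earlier answers. We write $T=LF$.

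This model contains the spectral methods above. It also contains networks that interleave products with attention, virtual nodes or normalization layers.

The algorithm has **risk $\epsilon$ at tolerance $\eta$** on $\mathcal F_N$ if
$$\mathbb E\|\hat p-p(S)\|_N^2\le\epsilon\quad\text{whenever } S\in\mathcal F_N \text{ and } \|\tilde S-S\|\le\eta .$$
When no tolerance is mentioned, $\eta=0$.

**Definition 2.1.** A PE is **stably scalable** on $\mathcal F$ if for every $\epsilon>0$ there are $L,F$ and $\eta>0$ such that, for every $N$, some $(L,F)$-algorithm has risk $\epsilon$ at tolerance $\eta$ on $\mathcal F_N$.

For a stable PE on $\mathcal S$, tolerance is automatic. Run an algorithm of risk $\epsilon$ on the GSO $\tilde S/(1+\eta)$, which is within $2\eta$ of $S$. The result has
$$\text{risk }\big(\sqrt\epsilon+\omega(2\eta)\big)^2\text{ at tolerance }\eta.\tag{1}$$
On discrete families, tolerance must be required. Otherwise the single query $x_v=2^v$ reveals an entire unweighted adjacency matrix.

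**Message passing.** An **$(L,F)$-local rule** gives the nodes i.i.d. seeds $\xi_v$ and computes
$$X_l[v]=f_l(\xi_v,Y_1[v],\dots,Y_{l-1}[v])\in\mathbb R^F,\qquad Y_l=SX_l+sG_l.\tag{2}$$
Its output is $\hat p_v=f_{L+1}(\xi_v,Y_1[v],\dots,Y_L[v])\in[0,1]$. Here $s\ge0$, and the $G_l$ have i.i.d. standard Gaussian entries that the nodes generate themselves. A local rule is thus a GNN with random inputs, $L$ layers and $F$ message channels.

A **mixture** draws one of finitely many local rules, independently of $S$, and uses it at all nodes. Every mixture is an $(L,F)$-algorithm.

An **R-PEARL network** $\Phi$ of depth $L$ applies ReLU multilayer perceptrons (MLPs) $g_l$ to each node:
$$X^{(0)}=g_0(q),\qquad X^{(l)}=g_l\big(X^{(l-1)},SX^{(l-1)}\big),\qquad \Phi(S,q)=X^{(L)}\in\mathbb R^N .$$
The input $q\in\mathbb R^N$ is standard Gaussian. The encoding is the average of $\Phi(S,q)$ over $M$ independent inputs. Induction on the layers gives, with $C_\Phi$ independent of $N$,
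$$\|\Phi(S,q)-\Phi(S',q')\|_N\le C_\Phi\big(\|q-q'\|_N+(1+\|q\|_N)\|S-S'\|\big).\tag{3}$$
The same bound holds for networks with several input channels.

## 3 Our Work: Stable Algorithms Reduce to Message Passing

### 3.1 Simulation with the same depth and width

**Theorem 3.1 (Simulation).** Let $p$ be generic on a family $\mathcal F$, let $\gamma,\eta\in(0,1]$, and put $k=2LF+1$. Let $N$ be a multiple of $n$ with
$$N\ge\Big(\frac{80k^3n}{\gamma^3\eta}\Big)^{4k}.\tag{4}$$
If some $(L,F)$-algorithm has risk $\epsilon$ at tolerance $\eta$ on $\mathcal F_N$, then some mixture of $(L,F)$-local rules has risk $\epsilon+9\gamma$ on $\mathcal F_n$.

The proof is in Appendix A. We run the algorithm on a large disjoint union, perturbed by a Gaussian matrix. The perturbation makes the low-order digits of the answers uninformative. After rounding, symmetry forces the algorithm to treat nodes with equal histories exchangeably. A counting argument then shows that it cannot outperform every rule in which the nodes act independently.

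**Corollary 3.2 (Optimality of Message Passing).** Let $p$ be stable and generic on $\mathcal S$. For all $L$ and $F$,
$$\sup_N\ \inf_{(L,F)\text{-algorithms}}\ \sup_{S\in\mathcal S_N}\mathbb E\|\hat p-p(S)\|_N^2
=\sup_N\ \inf_{\substack{\text{mixtures of}\\(L,F)\text{-local rules}}}\ \sup_{S\in\mathcal S_N}\mathbb E\|\hat p-p(S)\|_N^2 .$$

In this corollary only the target PE is assumed stable. The algorithms may be discontinuous and may differ arbitrarily between sizes. Global computation saves neither a round nor a channel.

### 3.2 Computational complexity

The simulation also applies when the number of products grows with the graph.

**Corollary 3.3 (Growing Budgets).** Let $p$ be generic, and fix $c\in(0,1)$ and $\gamma,\eta\in(0,1]$. Suppose that for all large $N$, risk $\epsilon$ at tolerance $\eta$ is attainable on $\mathcal F_N$ with $LF\le(\log N)^{1-c}$. Then mixtures of local rules attain risk $\epsilon+9\gamma$ on $\mathcal F_n$ with $LF=O((\log n)^{1/c-1})$.

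The conclusion fails at $c=0$, even if any polylogarithmic depth is allowed.

**Proposition 3.4 (Failure at Logarithmic Cost).** There is a stable generic PE on $\mathcal S$ for which one round of $O(\epsilon^{-1}\log 2N)$ products attains risk $\epsilon$. For this PE, every mixture of local rules with $L<n/2$, of any width, has risk at least $1/32$ on $\mathcal S_n$.

The proofs of the last three statements are in Appendix B.

## 4 Our Work: One R-PEARL Network for All Graph Sizes

### 4.1 Completeness

The rules in Theorem 3.1 depend on $n$ and use shared randomness. One assumption removes both features. Write $r_v=\sum_u|S_{vu}|$.

**Assumption 4.1 (No Dominant Hubs).** As $a\to\infty$,
$$\chi(a):=\sup_N\sup_{S\in\mathcal F_N}\frac1N\sum_v r_v^2\,\mathbf 1[r_v>a]\longrightarrow0.$$

The assumption holds when row sums are bounded. Examples are scaled adjacency matrices of bounded-degree graphs, normalized adjacency matrices of regular graphs, and arbitrary graphs with edge weights $1/\max(d_u,d_v)$.

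For normalized adjacency matrices, $r_v\le\sqrt{d_v}$. The assumption therefore also holds whenever the average of $d_v^{1+c}$ is uniformly bounded for some $c>0$.

**Theorem 4.2 (Completeness of R-PEARL).** Let $p$ be generic on a family satisfying Assumption 4.1, and let $\gamma,\eta\in(0,1]$. Suppose that for every $N$ some $(L,F)$-algorithm has risk $\epsilon$ at tolerance $\eta$ on $\mathcal F_N$. Then one R-PEARL network of depth $L$ has risk $\epsilon+14\gamma$ on every $\mathcal F_N$, for every $M\ge1$. Its size and the constant in (3) are bounded in terms of $L,F,\eta,\gamma$ and $\chi$.

**Proposition 4.3 (Hubs).** Theorem 4.2 fails for the family generated by the normalized adjacency matrices of stars.

Both proofs are in Appendix C.

### 4.2 Expressive power

A **pattern** $H$ is a finite connected multigraph, with loops allowed and with a root $o$. Its rooted homomorphism number is
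$$\hom_H(S)_v=\sum_{\substack{\varphi:V(H)\to[N]\\ \varphi(o)=v}}\ \prod_{ij\in E(H)}S_{\varphi(i)\varphi(j)}.$$

**Theorem 4.4 (Characterization).** Suppose that $r_v\le\beta$ throughout $\mathcal F$, and let $p$ be generic. The following are equivalent.

- **(a)** $p$ is stably scalable on $\mathcal F$.
- **(b)** For every $\epsilon>0$, one R-PEARL network with a fixed number of samples has risk $\epsilon$ on all of $\mathcal F$.
- **(c)** For every $\epsilon>0$, some finite linear combination $t=\sum_Hc_H\hom_H$ satisfies $\|p(S)-t(S)\|_N\le\epsilon$ for all $N$ and all $S\in\mathcal F_N$.

Patterns of every treewidth occur in (c), so the class extends far beyond cycle counts. Their contribution vanishes, however, when individual edge weights are small. What remains is determined by the one-dimensional Weisfeiler–Leman (1-WL) test.

**Corollary 4.5 (Collapse to 1-WL).** Let $p$ satisfy the conditions of Theorem 4.4. For every $\epsilon>0$ there are $\alpha>0$ and a linear combination $t$ of *tree* homomorphism numbers such that
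$$\|p(S)-t(S)\|_N\le\epsilon\quad\text{for all }S\in\mathcal F_N\text{ with }\max_{u,v}|S_{uv}|\le\alpha .$$
The value $t(S)_v$ depends only on the edge-weighted 1-WL color of $v$. On normalized adjacency matrices of regular graphs, it is one constant, independent of the node and of the graph.

### 4.3 Relation to B-PEARL

B-PEARL feeds all $N$ standard basis vectors to a GNN and sums the outputs. Its additional cost buys additional expressive power, even among stable PEs.

**Corollary 4.6 (Separation).** Let $\mathcal F$ consist of the normalized adjacency matrices of disjoint unions of cliques $K_{d+1}$ and bicliques $K_{d,d}$, over all $d\ge2$. Let $p_v$ indicate that $v$ lies in a clique component. This PE is generic and stable, and it is computed exactly by a two-layer B-PEARL network followed by an MLP. It is not stably scalable.

The proofs for Sections 4.2 and 4.3 are in Appendix D.

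## 5 Related Work

The closest work falls into four groups.

**i) GNNs with random inputs.** Random features make GNNs more expressive (Sato et al., 2021) and universal at each fixed graph size (Abboud et al., 2021; Gonon et al., 2026). Kanatsoulis and Ribeiro (2024) count substructures by taking expectations. Nerem et al. (2026) study approximation uniformly over sizes. They reduce continuous features to finitely many colors, prove non-universality, and show incomparability with higher-order WL tests. These works analyze GNNs, whereas our limits apply to arbitrary matrix–vector algorithms.

**ii) Matrix–vector complexity.** Chewi et al. (2023) reduce $T$ adaptive queries to a block Krylov method with $O(T^2)$ products, and Dereziński et al. (2026) extend their approach. That reduction needs rotation-invariant instances, so it does not address general graph structure. Theorem 3.1 is a counterpart for permutation symmetry that preserves the number of products. Lemma A.1 uses the Gaussian conditioning argument of Simchowitz et al. (2018).

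**iii) First-order methods and graph polynomials.** Celentano et al. (2020) show that message passing is optimal among first-order methods for certain random estimation problems. Our results are worst-case over graphs. Expanding polynomial iterations in graph polynomials is standard in that literature; see Gorini et al. (2026). We use such an expansion in Theorem 4.4, together with the sign estimator of Hutchinson (1989).

**iv) Symmetrization.** Theorem 3.1 is analogous to the canonical testers of Goldreich and Trevisan (2003), and to the optimality of symmetric policies in mean-field teams (Sanjari et al., 2024). Lemma A.2 is an interactive version of the de Finetti reductions of Christandl et al. (2009) and Arnon-Friedman and Renner (2015).

## 6 Conclusion

Among matrix–vector methods, message passing with random inputs is as expressive as genericness, stability and scalability permit. For bounded row sums, this expressive power is described exactly by homomorphism numbers.

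The results concern error averaged over nodes, and they do not cover algorithms that read individual edges. They establish the existence of weights without addressing training. The width in Theorem 4.2 is independent of graph size but may be very large, and reducing it is open.

## A Proof of Theorem 3.1

Put
$$s=\eta/3,\qquad m=N/n,\qquad \delta=\frac{\gamma^3s}{nT},\qquad \kappa=\frac{4T}{\gamma}.$$
Condition (4) implies $N\ge T$, $\gamma^3m\ge1$ and $(T+2)e^{-N/4}\le\gamma$. We write $X_{L+1}$ for the output $\hat p$.

### A.1 From exact answers to noisy answers

The **noisy oracle** for $S$ answers a query $X$ with $SX+sG$, where $G$ is a fresh standard Gaussian matrix. An algorithm is **equivariant** if permuting the rows of any fixed sequence of answers permutes its queries and output in the same way, in joint distribution.

**Lemma A.1.** There is an equivariant $(L,F)$-algorithm $\mathcal B$ whose query columns all satisfy $\|x\|_N=1$ and which has risk $\epsilon+2e^{-N/4}$ on $\mathcal F_N$ with the noisy oracle.

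*Proof.* Let $W$ be symmetric, with independent centered Gaussian entries on and above the diagonal. The variances are $2/N$ on the diagonal and $1/N$ elsewhere. Then $\Pr(\|W\|>3)\le2e^{-N/4}$ (Davidson and Szarek, 2001, Theorem II.11). So the given algorithm, run on $S+sW$, has expected loss at most $\epsilon+2e^{-N/4}$.

By Gram–Schmidt, we may assume that its query columns $x_1,\dots,x_T$ are orthogonal with Euclidean norm $\sqrt N$. A linearly dependent query is replaced by a new orthogonal direction. The original answers can be recovered by linearity, and the rounds are unchanged.

Fix the seed. Let $a_t=(S+sW)x_t$, and let $P_t$ project onto $\{x_1,\dots,x_{t-1}\}^\perp$. By symmetry of the matrix,
$$a_t=\frac1N\sum_{i<t}\langle a_i,x_t\rangle x_i+P_tSx_t+sP_tWP_tx_t .$$

Given $a_1,\dots,a_{t-1}$, the matrix $P_tWP_t$ is distributed as $P_tW'P_t$ for an independent copy $W'$. This follows by induction and orthogonal invariance. In an orthonormal basis of the range of $P_t$ starting with $x_t/\sqrt N$, the answer $a_t$ reveals only the first row and column, and the remaining block is independent of these.

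Hence $P_tWP_tx_t$ is conditionally centered Gaussian with covariance $P_t+x_tx_t^T/N$. From a noisy answer $y_t=Sx_t+sg_t$ and a fresh standard Gaussian scalar $\zeta_t$, we can therefore simulate $a_t$ exactly in distribution as
$$\frac1N\sum_{i<t}\langle a_i,x_t\rangle x_i+P_ty_t+s\zeta_tx_t/\sqrt N .$$

Finally, relabel the nodes by a uniformly random permutation before the run, and undo the relabeling on the output. This makes the algorithm equivariant. The risk bound is preserved because $\mathcal F$ and the noise law are invariant under relabeling and $p$ is equivariant. ∎

### A.2 Domination by local rules

A bar denotes entrywise rounding down to $\delta\mathbb Z$. The **record** of a run with answers $Y_l$ is
$$z=(\bar X_1,\bar Y_1,\dots,\bar X_L,\bar Y_L,\bar X_{L+1})\in(\delta\mathbb Z)^{N\times k}.$$
Its **type** $\tau$ is the multiset of its rows.

Each type defines a local rule $\mathsf R_\tau$ with noise level $s$. The nodes round the answers they receive. A node with rounded history $h$ emits $a$ with probability $N_{h,a}/N_h$. Here $N_h$ and $N_{h,a}$ count the rows of $\tau$ that begin with $h$ and with $(h,a)$, respectively. If $N_h=0$, the node emits zero. The last emission is its output.

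The **rounded oracle** answers $X$ with $\overline{S\bar X+sG}+\delta U$, where $U$ has fresh independent entries uniform on $[0,1)$. Let $Q_S$ be the law of the record of $\mathcal B$ with this oracle. Let $Q_{S,\tau}$ be the law of the record of $\mathsf R_\tau$ on $S$.

**Lemma A.2.** If $z$ has type $\tau$ and at most $D$ distinct rows, then
$$Q_S(z)\le(N+1)^{(L+1)D}\,Q_{S,\tau}(z).$$

*Proof.* Given the entire past, including the seed and the earlier offsets $U$, the law $\Gamma_S$ of $\bar Y_l$ depends only on $\bar X_l$. Consequently,
$$Q_S(z)=\prod_{l=1}^{L+1}\pi_l(\bar X_l\mid \bar X_{<l},\bar Y_{<l})\prod_{l=1}^L\Gamma_S(\bar Y_l\mid\bar X_l).$$
Here $\pi_l$ is the conditional law obtained by feeding $\mathcal B$ uniform points from the prescribed cells $\bar Y_{<l}$. It does not depend on $S$. By equivariance, it is invariant under simultaneous row permutations of its arguments.

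Thus every rearrangement of $\bar X_l$ among nodes with equal histories has the same conditional probability. It follows that
$$\pi_l\le\prod_h\binom{N_h}{(N_{h,a})_a}^{-1}\le(N+1)^D\prod_{h,a}\Big(\frac{N_{h,a}}{N_h}\Big)^{N_{h,a}}.$$
The second inequality uses the type-class bound
$$\binom{b}{b_1,\dots,b_j}\prod_{i=1}^j(b_i/b)^{b_i}\ge(b+1)^{-j}$$
(Cover and Thomas, 2006, Theorem 11.1.3), and the fact that at most $D$ pairs $(h,a)$ occur.

The product over $(h,a)$ is the conditional probability that $\mathsf R_\tau$ emits $\bar X_l$. The factors $\Gamma_S$ are the same in both laws. Multiplying over $l$ proves the claim. ∎

Call a record **tame** if every column has $\|\cdot\|_N\le2$ and the last column has entries in $[0,1]$. Let $\mathcal T$ be the set of types of tame records.

**Lemma A.3.** There is an integer $D$ such that every tame record has at most $D$ distinct rows and
$$|\mathcal T|\,(N+1)^{(L+1)D}\le e^{\gamma^2m}.$$

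*Proof.* Put $R=N^{1/(4k)}$. By (4), $R\ge3/\delta$ and $R\ge80k^3n/\gamma^2$.

At most $4kN/R^2$ rows have an entry of magnitude above $R$. The other rows take at most $(3R/\delta)^k\le R^{2k}=\sqrt N\le N/R^2$ values. So we can take $D=\lfloor5kN/R^2\rfloor$.

An entry of a tame record has at most $4\sqrt N/\delta+1\le N$ possible values. A type is specified by $D$ rows and their multiplicities, so $|\mathcal T|\le(N+1)^{(k+1)D}$. Since $L+2\le k$ and $\log(N+1)\le8kR$, the logarithm of the quantity in the lemma is at most
$$2kD\cdot8kR\le80k^3N/R\le\gamma^2m.\qquad∎$$

### A.3 Extracting a good rule

The **capped loss** of a run on an $n$-node GSO $S$ is $1$ if $\sum_{l\le L}\|X_l\|_n^2>\kappa$, and is $\|\hat p-p(S)\|_n^2$ otherwise. Its expectation is the **capped risk**. It is at least the ordinary expected loss. The cap will be needed in Appendix C.

**Proposition A.4.** For every finitely supported distribution $\mu$ on $\mathcal F_n$, some rule $\mathsf R_\tau$ with $\tau\in\mathcal T$ has $\mu$-average capped risk at most $\epsilon+9\gamma$.

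*Proof.* Let $\rho$ be the least such average over $\mathcal T$. Draw $S_1,\dots,S_m$ independently from $\mu$, and put $B=S_1\oplus\dots\oplus S_m$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $B$, the seed and the answers when $\mathcal B$ uses the noisy oracle and the rounded oracle, respectively. Let $\ell$ be the average of the capped losses of the $m$ blocks, computed from the record.

*The loss is small under $\mathbb P$.* Each rounded query column has $\|\cdot\|_N\le2$. So at most a fraction $4T/\kappa=\gamma$ of the blocks exceed the cap. Rounding the output changes its squared error by at most $2\delta\le\gamma$. Since $p(B)=(p(S_1),\dots,p(S_m))$, Lemma A.1 gives
$$\mathbb E_{\mathbb P}\,\ell\le\epsilon+2e^{-N/4}+2\gamma.\tag{5}$$
If every noise column has $\|g\|_N\le2$, then the record is tame, because $1+2s+\delta\le2$. Gaussian concentration therefore gives $\mathbb P(\text{not tame})\le Te^{-N/2}$.

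*A loss below $\rho-\gamma$ is exponentially unlikely under $\mathbb Q$.* Let $\mathcal E$ be the event that the record is tame and $\ell\le\rho-\gamma$. Under any fixed $\mathsf R_\tau$ with $\tau\in\mathcal T$, the block losses are i.i.d. in $[0,1]$ with mean at least $\rho$. By Hoeffding's inequality, $\mathcal E$ then has probability at most $e^{-2\gamma^2m}$. Apply Lemma A.2 for each value of $B$, sum over types, and use Lemma A.3. This gives
$$\mathbb Q(\mathcal E)\le e^{-\gamma^2m}.\tag{6}$$

*The two laws have small relative entropy per block.* Fix the past and the query $X$. Let $\phi$ be the density of $sG$. The two densities of the answer at a point $Y$ are $\phi(Y-BX)$ and $\mathbb E_U\phi(\bar Y+\delta U-B\bar X)$. For $Y=BX+sG$, we have
$$\bar Y+\delta U-B\bar X=sG+\Xi,\qquad \Xi=(\bar Y+\delta U-Y)+B(X-\bar X).$$
Since $\|B\|\le1$, we have $\|\Xi\|_{\rm Frob}\le2\delta\sqrt{NF}$. By Jensen's inequality and Cauchy–Schwarz, the relative entropy of this round is at most
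$$\frac{\mathbb E\big[\|sG+\Xi\|_{\rm Frob}^2-\|sG\|_{\rm Frob}^2\big]}{2s^2}\le NF\Big(\frac{2\delta}s+\frac{2\delta^2}{s^2}\Big)\le\frac{4NF\delta}{s}.$$
The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le4NT\delta/s=4\gamma^3m$.

*Conclusion.* Data processing for the indicator of $\mathcal E$ gives
$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2 .$$
With (6) and $\gamma^3m\ge1$, this yields $\mathbb P(\mathcal E)\le5\gamma$. Hence $\mathbb E_{\mathbb P}\ell\ge\rho-6\gamma-Te^{-N/2}$. Comparison with (5) gives $\rho\le\epsilon+9\gamma$. ∎

We use the following form of the minimax theorem. Suppose there are finitely many rules, and for every finitely supported distribution of instances some rule has average risk at most $c$. Then one mixture has risk at most $c$ on every instance. For finitely many instances this is von Neumann's theorem. Compactness of the simplex of mixtures gives the general case.

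The set $\mathcal T$ is finite and independent of $\mu$. Proposition A.4 therefore implies Theorem 3.1. ∎

## B Proofs of Corollaries 3.2 and 3.3 and Proposition 3.4

*Proof of Corollary 3.2.* Mixtures are algorithms, so the left side is at most the right side. Let $\epsilon$ exceed the left side. By (1) and Theorem 3.1, the right side is at most $(\sqrt\epsilon+\omega(2\eta))^2+9\gamma$. Let $\eta,\gamma\to0$. ∎

*Proof of Corollary 3.3.* Choose a multiple $N$ of $n$ with $\log N=(C\log n)^{1/c}+O(1)$. Since $k\le3(\log N)^{1-c}$, condition (4) holds when $C=C(c,\gamma,\eta)$ is large enough. Theorem 3.1 then gives $LF\le(\log N)^{1-c}=O((\log n)^{1/c-1})$. ∎

*Proof of Proposition 3.4.* Define
$$p(S)_v=\max_{j\ge0}\ \max_{v=v_0,v_1,\dots,v_j}\ \min\big\{|S_{v_0v_1}|,\dots,|S_{v_{j-1}v_j}|,|S_{v_jv_j}|\big\}.$$
This PE is generic. Each coordinate is 1-Lipschitz in the largest entrywise change of $S$, so the PE is stable.

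Query an $N\times F$ matrix $X$ of independent signs, and put $\hat S=SXX^T/F$. Rows of $S$ have Euclidean norm at most one. So each entry of $\hat S-S$ is centered and sub-Gaussian with variance proxy $1/F$. It follows that
$$\mathbb E\max_{u,v}|\hat S_{uv}-S_{uv}|^2=O(F^{-1}\log2N).$$
Evaluating the formula for $p$ at $\hat S$ and clipping to $[0,1]$ gives the upper bound.

For the lower bound, take a path on $n$ nodes with edge weights $1/2$, with or without a loop of weight $1/2$ at one end. The PE is identically $1/2$ in the first case and identically $0$ in the second. If $L<n/2$, at least half of the nodes have the same output law in both cases. At each such node, the two mean squared errors sum to at least $1/8$. One of the two graphs therefore has expected loss at least $1/32$. ∎

## C Proofs of Theorem 4.2 and Proposition 4.3

**Lemma C.1.** Suppose Assumption 4.1 holds. There is a finite set of depth-$L$ R-PEARL networks with outputs in $[0,1]$, depending only on $L,F,s,\kappa,\gamma,\chi$, with the following property. For every $S\in\mathcal F$ and every $(L,F)$-local rule with noise level $s$, one of these networks has expected loss on $S$, with $M=1$, at most the capped risk of the rule plus $5\gamma$.

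*Proof.* Let $S$ have $n$ nodes.

**Step 1: finite alphabets.** We will choose clipping levels $R_1,\dots,R_L$, an integer $J$, and a mesh $\Delta$ with $1/\Delta$ an integer. Each node runs the given rule internally, with three changes.

- It clips its round-$l$ message to $[-R_l,R_l]$ and rounds it toward zero to $\Delta\mathbb Z$. Call the resulting matrix $X_l'$.
- It divides $[-J,J)$ into cells of length $\Delta$. For each answer coordinate, it feeds the internal rule a fresh uniform point of the cell containing that coordinate. It feeds $0$ if the coordinate is outside $[-J,J)$.
- It rounds its output down to $\Delta\mathbb Z$.

Fixing a node's seed and uniform offsets fixes a *table*, which maps sequences of cell indices to messages and outputs. So the modified rule draws tables independently from some distribution $\lambda$ on a finite set $\mathcal D$. This set depends only on $L$, $F$ and the chosen parameters.

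We first bound the effect of clipping. Let $\|x\|_n^2\le\kappa$, and let $x^R$ be $x$ clipped to $[-R,R]$. Splitting according to whether $r_u\le\sqrt R$ gives
$$\frac1n\|S(x-x^R)\|_1\le\frac1n\sum_ur_u|x_u|\mathbf 1[|x_u|>R]\le\frac{\kappa}{\sqrt R}+\sqrt{\kappa\,\chi(\sqrt R)}=:\psi(R).\tag{7}$$
By Assumption 4.1, $\psi(R)\to0$ as $R\to\infty$.

Run the original and modified rules with the same seeds. In each round, given the past, couple the values fed to the internal rules optimally, independently for each node and coordinate. If the two noiseless answers are $a$ and $a'$, the fed values differ with probability at most
$$\frac{|a-a'|}{s}+\frac\Delta s+\frac{a^2+1}{J^2}.\tag{8}$$
The first term accounts for shifting the Gaussian, and the second for averaging its density over cells. The third bounds its mass outside $[-J,J)$.

Let $A_l$ be the event that $\sum_{i\le l}\|X_i\|_n^2\le\kappa$ in the original run. It is determined before the answers of round $l$. Let $Z_l$ be the fraction of nodes whose fed values have differed by the end of round $l$. Put $b_l=\mathbb E[\mathbf 1_{A_l}Z_l]$, with $b_0=0$.

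For corresponding columns $x$ of $X_l$ and $x'$ of $X_l'$,
$$\frac1n\|S(x^{R_l}-x')\|_1\le\|x^{R_l}-x'\|_n\le\Delta+2R_l\sqrt{Z_{l-1}}.$$
Combine this with (7) and (8), and use $A_l\subseteq A_{l-1}$ and Jensen's inequality. We obtain
$$b_l\le\Big(b_{l-1}+\frac{2FR_l}{s}\sqrt{b_{l-1}}\Big)+\frac{F\psi(R_l)}s+\Big(\frac{2F\Delta}s+\frac{F(\kappa+1)}{J^2}\Big).\tag{9}$$

Choose the parameters backward, starting from $\alpha_L=\gamma$. Given $\alpha_l$, choose $R_l$ with $F\psi(R_l)/s\le\alpha_l/3$. Then choose $\alpha_{l-1}>0$ with
$$\alpha_{l-1}+2FR_l\sqrt{\alpha_{l-1}}/s\le\alpha_l/3.$$
Finally choose $J$ and $\Delta\le\gamma$ so that the last bracket in (9) is at most $\alpha_0$. None of these choices depends on $S$, $n$ or the rule.

Induction gives $b_l\le\alpha_l$, so $b_L\le\gamma$. Outside $A_L$, the original capped loss is already $1$. The modified rule thus has expected loss at most the original capped risk plus $b_L+2\Delta\le3\gamma$.

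**Step 2: ReLU networks.** Fix a finite $\theta$-net, in total variation, of the distributions on $\mathcal D$. Let $\lambda'$ be a net point within $\theta$ of $\lambda$.

Give node $v$ the $T+1$ standard Gaussian inputs $\zeta_v,G_1[v],\dots,G_L[v]$. It selects a table with law $\lambda'$ according to which of finitely many intervals contains $\zeta_v$. Each message coordinate, and the output, is then a function of $\zeta_v$ and the earlier answers that is constant on the boxes of a finite grid.

Replace each such function $\sum_Cc_C\mathbf 1_C(w)$ by
$$\sum_Cc_C\min\{1,\operatorname{dist}_\infty(w,C^c)/\theta\}.$$
This is a ReLU MLP with the same bound on its magnitude. It agrees with the original function when all coordinates are at distance at least $\theta$ from the breakpoints. Carrying earlier features forward, and adding $sG_l[v]$ inside layer $l$, gives a network of depth $L$.

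Couple this network to the table rule, using the same $G_l$ and optimally coupled tables. Initially, call a node *faulty* if its tables differ or $\zeta_v$ is within $\theta$ of a breakpoint. Later, call it faulty once a breakpoint lies within $\theta$ of the segment joining corresponding answer coordinates in the two runs. Other nodes emit the same values in both runs.

Given the past and noiseless answers $a,a'$, a particular breakpoint causes a fault with probability at most $(|a-a'|+2\theta)/s$. Messages are bounded and $\|S\|\le1$. So the expected faulty fractions satisfy
$$e_0\le C_0\theta,\qquad e_l\le e_{l-1}+C_0(\sqrt{e_{l-1}}+\theta),$$
where $C_0$ is independent of $S,n,\lambda$ and $\theta$. Choose $\theta$ so that $e_L\le\gamma$. We obtain one network for each point of the net, at an additional cost of $\gamma$.

**Step 3: scalar inputs.** A standard Gaussian vector in $\mathbb R^{T+1}$ can be realized as a measurable function of one standard Gaussian scalar. That function can be approximated in $L^2$ by continuous piecewise linear functions, which are ReLU MLPs. By (3), one sufficiently accurate approximation changes the expected loss of each of our finitely many networks by at most $\gamma$, uniformly in $S$. ∎

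*Proof of Theorem 4.2.* Fix $S\in\mathcal F_n$. Apply Proposition A.4 with $\mu$ concentrated on $S$ and with $N$ large enough. The resulting rule has capped risk at most $\epsilon+9\gamma$. The parameters $s$ and $\kappa$ do not depend on $n$. By Lemma C.1, there is a fixed finite list of networks $\Phi_i$ such that each $S\in\mathcal F$ has one with expected loss at most $\epsilon+14\gamma$.

Now let $\mu$ be a finitely supported distribution on $\mathcal F$ with rational weights. Form a direct sum in which copies of each $S$ occupy a fraction $\mu(S)$ of the nodes. It belongs to $\mathcal F$, and the expected loss of a network on it equals that network's $\mu$-average expected loss. So some $\Phi_i$ has $\mu$-average expected loss at most $\epsilon+14\gamma$. Continuity extends this to real weights.

The minimax theorem gives mixture weights $w_i$ that attain this bound on every $S$. Put $\Phi=\sum_iw_i\Phi_i$, which is one network of depth $L$. By convexity of the squared loss, $\Phi$ and its averages over $M$ samples satisfy the same bound. ∎

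*Proof of Proposition 4.3.* The function $f(a)=a\sin^2(\log(1+|a|))$ is 2-Lipschitz and satisfies $|f(a)|\le|a|$. Let $p(S)$ be $Sf(S\mathbf 1)$ clipped to $[0,1]$. This PE is generic. Direct evaluation uses two products and has risk $16\eta^2$ at tolerance $\eta\le1$.

On a star with $d$ leaves, the leaves have value $\sin^2(\log(1+\sqrt d))$. This sequence has both $0$ and $1$ as limit points.

Fix a ReLU network and let $d\to\infty$. We claim that in each layer, in $L^2$:

- the center's feature divided by $\sqrt d$ converges to a constant;
- each leaf's feature converges to a fixed square-integrable function of that leaf's input.

This holds at the input. For the induction step, a leaf receives the center's feature divided by $\sqrt d$. The center's received value, divided by $\sqrt d$, is the average leaf feature, which converges by the law of large numbers. A ReLU MLP is Lipschitz and differs by a bounded amount from its positively homogeneous, bias-free version. This proves the claim.

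The mean output at a leaf therefore converges to a constant $c$. For any $M$, the worst-case expected loss is at least $\max\{c^2,(1-c)^2\}\ge1/4$. This contradicts the conclusion of Theorem 4.2 when $\eta$ and $\gamma$ are small. ∎

## D Proofs of Theorem 4.4 and Corollaries 4.5 and 4.6

*Proof of Theorem 4.4.* Theorem 4.2 gives (a) ⇒ (b).

**(b) ⇒ (c).** By Jensen's inequality, $p$ is uniformly approximable in $\|\cdot\|_N$ by functions $\mathbb E\Phi(S,q)$. By (3), clipping the inputs at a large constant changes such a function by an arbitrarily small amount, uniformly in $S$.

Since $\|Sx\|_\infty\le\beta\|x\|_\infty$, all features are now bounded independently of $S$. Approximate each MLP uniformly by a polynomial on a cube whose interior contains all its possible arguments with a fixed margin. By induction on the layers, the outputs converge uniformly as these approximations improve.

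A polynomial network is built from $\mathbf 1$ and $q$ by linear combinations, entrywise products and multiplication by $S$. Its output at $v$ is therefore a linear combination of sums
$$\sum_{\varphi:\varphi(o)=v}\ \prod_{ij\in E(H)}S_{\varphi(i)\varphi(j)}\prod_{i\in V(H)}q_{\varphi(i)}^{a_i},$$
where $H$ is a rooted tree and the $a_i$ are nonnegative integers.

The expectation of the last product depends only on the partition of $V(H)$ into fibers of $\varphi$. By Möbius inversion on partitions, it is a fixed linear combination of the indicators that $\varphi$ is constant on every block of a given partition. Each indicator produces the homomorphism number of a quotient of $H$. Such a quotient is a pattern, which proves (c).

**(c) ⇒ (a).** Fix a pattern $H$ and a spanning tree rooted at $o$. For each edge $e=ij$ outside the tree, including loops, draw an independent vector $q^e$ of independent signs. Attach the factor $q^e$ to $i$ and the factor $Sq^e$ to $j$.

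Working upward from the leaves, let $w_i$ be the entrywise product of the factors at $i$ and of the vectors $Sw_c$ over the children $c$ of $i$. An empty product is $\mathbf 1$. Since $\mathbb E[q^e_u(Sq^e)_v]=S_{uv}$, we have
$$\mathbb E\,w_o=\hom_H(S).$$

This estimator uses $|E(H)|$ products. On $\mathcal F$, its answers and output are bounded entrywise by $b=\max(1,\beta)^{|E(H)|}$. Averaging $M$ independent runs gives mean squared error at most $b^2/M$.

Clip every answer to $[-b,b]$, which changes nothing on $\mathcal F$. Products of bounded factors are Lipschitz. By induction, replacing $S$ by $\tilde S$ then changes the output by at most $C_{H,\beta}\|\tilde S-S\|$ in $\|\cdot\|_N$.

Take the linear combination from (c), choose $M$ large and $\eta$ small, and clip the result to $[0,1]$. This proves (a). ∎

*Proof of Corollary 4.5.* Bound each edge outside a spanning tree by $\alpha$, and sum from the leaves upward. This gives
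$$|\hom_H(S)_v|\le\beta^{|V(H)|-1}\alpha^{|E(H)|-|V(H)|+1}.$$
Apply (c) with error $\epsilon/2$. Choose $\alpha$ so that the patterns that are not trees contribute at most $\epsilon/2$ in total.

Tree homomorphism numbers are built from $\mathbf 1$ by entrywise products and multiplication by $S$. Hence they are determined by 1-WL colors. When $S\mathbf 1=\mathbf 1$, they all equal $\mathbf 1$. ∎

*Proof of Corollary 4.6.* The PE is generic by definition. To prove stability, let $x$ be $\pm1$ on the two sides of every biclique of $S$, and zero elsewhere. Then $(S+I)x=0$, so $\|(S'+I)x\|_N\le\|S-S'\|$.

On each clique component of $S'$, we have $S'+I\succeq I/2$. Thus the fraction of nodes that lie in a biclique of $S$ and in a clique of $S'$ is at most $4\|S-S'\|^2$. Exchanging $S$ and $S'$ gives
$$\|p(S)-p(S')\|_N^2\le8\|S-S'\|^2.$$

With standard basis inputs $e_u$, a two-layer B-PEARL network computes
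$$b_v=\sum_u\min\{(Se_u)_v,(S^2e_u)_v\}.$$
This equals $(d-1)/d\ge1/2$ on $K_{d+1}$ and $0$ on $K_{d,d}$. Hence $p_v=\min\{1,2b_v\}$.

Both graphs are $d$-regular. If $p$ were stably scalable, Corollary 4.5 with $\epsilon=1/3$ and large $d$ would give a constant within $1/3$ of both $0$ and $1$. This is impossible. ∎
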